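\documentclass{amsart}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem*{IndexTerms}{Index Terms}

\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcc}{\tilde{m}^{cc}_{n,\infty}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title[The centered KeRF in the interpolation regime]{A short proof of the rate of the centered KeRF in the interpolation regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kernel random forests (KeRF) are regression estimators that weight each observation by how often it shares a leaf with the query point. Iakovidis and Arcozzi bounded the error of the centered KeRF in the mean interpolation regime by $(\log n)^{-(d-1)/2}$ times a power of $\log\log n$. We give a self-contained proof of their theorem that takes about a page and uses only first and second moments. It removes the iterated logarithms and does not need Gaussian noise. We also show that the resulting rate is exact.
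\end{abstract}

\maketitle

\begin{IndexTerms}
Random forests, kernel methods, interpolation, rates of convergence, ratio estimators.
\end{IndexTerms}

\section{Introduction}

A random forest predicts by aggregating many randomized decision trees. Since Breiman's article \cite{BR} the method has become a standard tool for regression and classification, and much of its theory concerns simplified models in which the trees are grown without looking at the data. A survey is given in \cite{BS}.

One such model is the {\it centered random forest}, where each cell is halved along a random coordinate. In 2012 Biau \cite{Bia} established a rate of convergence for it over Lipschitz functions. Klusowski \cite{Klu} later found the sharp rate, using an estimate for the overlap of the cells of two independent trees.

In 2016 Scornet \cite{S} changed the way in which the trees are aggregated and obtained a kernel estimator, the KeRF. He computed the kernel of the centered KeRF and proved a first rate of convergence, which Iakovidis and Arcozzi improved in \cite{IA1}. In both works the expected number of observations in a leaf tends to infinity.

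Arnould, Boyer and Scornet \cite{ABS} studied trees so deep that a leaf holds about one observation on average. The centered forest is then inconsistent, but they showed that the centered KeRF remains consistent in dimension $d>5$. Iakovidis and Arcozzi \cite{IA2} extended this to $d\ge2$, with the faster rate
$\mathcal{O}\bigl((\log n)^{-(d-1)/2}(\log\log n)^{d+1}\bigr)$.
Their proof separates the event on which the numerator or the denominator of the estimator is far from its mean, bounds its probability by two exponential inequalities, and optimizes the threshold that defines it. It also draws on estimates from \cite{S} and \cite{IA1}, and on a bound from \cite{ABS} for the second moment of the kernel.

\subsection{Contributions of the article}

We give a direct proof of the following stronger form of the main theorem of \cite{IA2} (the notation is fixed in Section \ref{not}).

\begin{theorem*}
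Let $Y=m(X)+\epsilon$, with $X$ uniform on $[0,1]^d$, $m$ an $L$-Lipschitz function, and $\epsilon$ independent of $X$, of mean zero and variance $\sigma^2<\infty$. Let $n\ge2$ and let the depth be $\lfloor\log_2n\rfloor$ or $\lceil\log_2n\rceil$. Then at every $x\in[0,1]^d$ the infinite centered KeRF satisfies
\[
\E\bigl(\mcc(x)-m(x)\bigr)^2\le c_1\Bigl(1-\frac1{2d}\Bigr)^{2\log_2n}+\frac{c_2}{(\log_2n)^{\frac{d-1}2}},
\]
where $c_1=8L^2d^2$ and $c_2=16(23\sqrt d)^d(\sigma^2+4\|m\|_\infty^2)$.
\end{theorem*}

The error $\Delta$ of the estimator is a ratio $T/S$ of two sample means, with $\E S=1$. We write it as
\[
\Delta=T+(1-S)\Delta .
\]
Given the design points, $\Delta$ is a weighted average, so its conditional second moment is bounded by a constant however small $S$ may be. It is therefore enough to know the mean of $T$ and the variances of $T$ and $S$. The exceptional event, the tail bounds and the threshold are not needed.

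The two ingredients have been used before. This treatment of a ratio is familiar from self-normalized importance sampling, see Agapiou et al.\ \cite[Theorem 2.1]{APSS} for bounded responses; a related inequality for Nadaraya--Watson estimators is given by Doukhan and Lang \cite[Lemma 2]{DL}, following Collomb. Conditioning on the design lets us apply it to unbounded noise at no cost. The moments of the kernel are estimated by the method that Klusowski \cite{Klu} used for the ordinary centered forest. Our contribution is to show that these two short arguments replace the whole earlier proof. Both are written out in full, and no result from the papers above is assumed.

We also give a short proof of the other theorem of \cite{IA2}, that the centered and the simplified directional KeRF have the same kernel. Finally, we prove a matching lower bound, which answers the question raised in \cite{IA2} of whether the rate can be improved.

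\section{Notation and preliminaries}\label{not}

The sample $(X_1,Y_1),\dots,(X_n,Y_n)$ consists of independent copies of a pair $(X,Y)$ with $Y=m(X)+\epsilon$. We assume throughout that
\begin{itemize}
\item[1)] $X$ is uniform on $[0,1]^d$, where $d\ge1$;
\item[2)] $\epsilon$ is independent of $X$, with $\E\epsilon=0$ and $\E\epsilon^2=\sigma^2<\infty$;
\item[3)] $|m(x)-m(z)|\le L\|x-z\|_1$ for all $x,z\in[0,1]^d$.
\end{itemize}
A function that is $L$-Lipschitz for the Euclidean or the maximum norm satisfies 3). We put
\[
V=\sigma^2+4\|m\|_\infty^2,
\]
and we write $\|Z\|_{L_2}=(\E Z^2)^{1/2}$ for a real random variable $Z$.

\subsection{Kernel Random Forest algorithm}

A random tree of depth $k$, built from a variable $\Theta$ independent of the sample, partitions the cube into cells. Let $A(x,\Theta)$ be the cell containing $x$. The KeRF with $M$ independent trees pools the observations in $A(x,\Theta_1),\dots,A(x,\Theta_M)$, with multiplicity, and averages their responses. Letting $M\to\infty$ leads to the following estimator \cite{S}.

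\begin{definition}
The kernel of the forest is $K_k(x,z)=\Prob_\Theta\bigl(z\in A(x,\Theta)\bigr)$, and the {\bf infinite KeRF} is
\[
\tilde m_{n,\infty}(x)=\frac{\sum_{i=1}^nK_k(x,X_i)Y_i}{\sum_{i=1}^nK_k(x,X_i)},
\]
with the usual convention $0/0=0$.
\end{definition}

\subsection{The Centered KeRF algorithm}

A centered tree of depth $k$ is obtained from $[0,1]^d$ in $k$ rounds, each consisting of two steps.
\begin{itemize}
\item[1)] Every current cell draws its own coordinate, uniformly in $\{1,\dots,d\}$ and independently of all other draws.
\item[2)] Every current cell is halved along its coordinate.
\end{itemize}
Points on a cut go to the lower half. The corresponding infinite KeRF is denoted by $\mcc$.

Halving $[0,1]$ repeatedly in this way gives, after $r$ rounds, $2^r$ intervals of length $2^{-r}$. We write $I_r(t)$ for the one containing $t$, so that $I_0(t)\supset I_1(t)\supset\cdots$.

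\section{Simplified directional KeRF}

In the simplified directional tree of \cite{IA2}, step 1) is replaced by a single uniform draw, shared by all the cells of the round. A fixed point $x$ cannot tell the two constructions apart.

\begin{theorem}\label{TH1}
Fix $x\in[0,1]^d$. For both the centered and the simplified directional tree of depth $k$,
\begin{equation}\label{cell}
A(x,\Theta)=\prod_{j=1}^dI_{N_j}(x_j),\qquad
\Prob(N=\nu)=\frac{k!}{\nu_1!\cdots\nu_d!}\,d^{-k},
\end{equation}
where $N=(N_1,\dots,N_d)$ and $\nu$ ranges over the vectors of non-negative integers with sum $k$. In particular, the two forests have the same kernel and the same infinite KeRF.
\end{theorem}

For centered trees this description is standard \cite{Bia,Klu,S}, and the equality of the kernels is Theorem 1 of \cite{IA2}. All our bounds therefore apply to both algorithms. For instance, the main estimate of the next section gives the rate of \cite{IA1} and \cite[Corollary 1]{IA2} without its factor $\log n$.

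\begin{corollary}\label{RATE}
With depth $k=\bigl\lceil\frac{d\log n}{1+d\log2}\bigr\rceil$, both infinite KeRF estimators have mean squared error $\mathcal{O}\bigl(n^{-\frac1{1+d\log2}}\bigr)$, uniformly in $x$.
\end{corollary}

\section{Interpolating random trees}\label{Interpolat}

Every leaf has volume $2^{-k}$, and so contains $n/2^k$ observations on average. Following \cite{ABS}, one speaks of the {\it mean interpolation regime} once $2^k$ reaches $n$. The known rates concern the depth at which this happens, namely $k=\lfloor\log_2n\rfloor$; the proof in \cite{IA2} takes $2^k=n$.

At this depth, for Gaussian noise and $d>5$, the rate obtained in \cite[Theorem 4.1]{ABS} is $(\log n)^{-(d-5)/6}(\log\log n)^{d/3}$. The main theorem of \cite{IA2}, also for Gaussian noise, is the bound
\begin{equation}\label{old}
\E\bigl(\mcc(x)-m(x)\bigr)^2\le c_1\Bigl(1-\frac1{2d}\Bigr)^{2\log_2n}+\frac{C_3\,\Lambda_n}{(\log_2n)^{\frac{d-1}2}},
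\end{equation}
where
\[
\Lambda_n=(\log_2\log_2n)^d\,\log\Biggl(\frac{\log n\,(\log_2n)^{\frac{d-1}2}}{(\log_2\log_2n)^d}\Biggr).
\]
Our estimate holds at every depth.

\begin{theorem}\label{MAIN}
For all $n,k\ge1$ and all $x\in[0,1]^d$,
\begin{equation}\label{general}
\E\bigl(\mcc(x)-m(x)\bigr)^2\le2L^2d^2\Bigl(1-\frac1{2d}\Bigr)^{2k}+8V(16\sqrt d)^d\,\frac{2^k}{n\,k^{\frac{d-1}2}}.
\end{equation}
In particular, if $n\ge2$ and $k\in\{\lfloor\log_2n\rfloor,\lceil\log_2n\rceil\}$, then
\begin{equation}\label{new}
\E\bigl(\mcc(x)-m(x)\bigr)^2\le c_1\Bigl(1-\frac1{2d}\Bigr)^{2\log_2n}+\frac{c_2}{(\log_2n)^{\frac{d-1}2}},
\end{equation}
with $c_1=8L^2d^2$ and $c_2=16(23\sqrt d)^dV$.
\end{theorem}

Since $\Lambda_n\to\infty$, inequality \eqref{new} gives \eqref{old} with $C_3=c_2$ for all $n\ge n_0(d)$. Enlarging $c_1$ covers the finitely many remaining $n\ge3$, that is, all $n$ for which $\Lambda_n$ is defined.

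The statement in \cite{IA2} does not list $L$ among the parameters of its constants, but some dependence on $L$ is unavoidable. Take $m(z)=\max(0,1-L\|z-x\|_1)$, fix $n$ and let $L\to\infty$. With probability tending to one all the $m(X_i)$ vanish while $m(x)=1$, so the mean squared error is at least $1-o(1)$. The dependence can instead be moved to the range of $n$: the first term of \eqref{new} decays like a power of $n$, so \eqref{old} holds with $c_1=1$ and $C_3=c_2+1$ for $n\ge n_0(d,L)$.

Iakovidis and Arcozzi compare their rate with the lower bound of order $(\log n)^{-(d-1)}$ that Lin and Jeon \cite{Lin} obtained for non-adaptive forests, and leave open whether it is improvable. For this estimator, nothing beyond the factor $\Lambda_n$ can be removed.

\begin{proposition}\label{LOWER}
If $n\ge2$ and $k\in\{\lfloor\log_2n\rfloor,\lceil\log_2n\rceil\}$, then for every $m$ and every $x$,
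\[
\E\bigl(\mcc(x)-m(x)\bigr)^2\ge\frac{\sigma^2}{8\cdot5^{d-1}\,k^{\frac{d-1}2}}.
\]
\end{proposition}

For the ordinary centered forest with shallower trees, the same variance scale $2^k/(nk^{(d-1)/2})$ appears in the bound of \cite{Klu} and in the central limit theorem of Mayala et al.\ \cite{MSTW}.

\section{Conclusions}

The error of the centered KeRF is controlled by the bias and the second moment of its kernel, and concentration inequalities play no part. In the presence of noise, the mean squared error at depth $\log_2n$ has exact order $(\log n)^{-(d-1)/2}$ at every point of the cube. The same is true of the simplified directional KeRF.

\section{Proofs of theorems}\label{Proofs}

We first identify the cell that contains $x$.

\begin{proof}[Proof of Theorem \ref{TH1}]
In either tree, the cell containing $x$ at the start of a round is determined by the earlier rounds, and the coordinate along which it is cut is a fresh uniform draw. The $k$ coordinates met by $x$ are thus independent and uniform. If $N_j$ counts those equal to $j$, then $N$ is multinomial, and the $j$-th side of the cell has been halved $N_j$ times.
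\end{proof}

The first lemma holds for arbitrary non-negative weights.

\begin{lemma}\label{ratio}
Fix $x$, and let $w\ge0$ be a bounded measurable function on $[0,1]^d$ with $\E w(X)=1$. Put
\[
b=\E\bigl[w(X)(m(X)-m(x))\bigr],\qquad\rho=\E\bigl[w(X)^2\bigr],
\]
and
\[
\Delta=\frac{\sum_{i=1}^nw(X_i)Y_i}{\sum_{i=1}^nw(X_i)}-m(x).
\]
Then $\E\Delta^2\le2b^2+8V\rho/n$.
\end{lemma}

\begin{proof}
Let
\[
S=\frac1n\sum_{i=1}^nw(X_i),\qquad T=\frac1n\sum_{i=1}^nw(X_i)\bigl(Y_i-m(x)\bigr).
\]
These are means of i.i.d.\ variables, and $\E[(Y-m(x))^2\mid X]\le V$. Hence
\[
\E S=1,\qquad\Var S\le\rho/n,\qquad\E T=b,\qquad\Var T\le V\rho/n.
\]
If $S>0$, the numbers $p_i=w(X_i)/(nS)$ are non-negative and add up to one, so
\begin{equation}\label{cond}
\E[\Delta^2\mid X_1,\dots,X_n]=\Bigl(\sum_{i=1}^np_i\bigl(m(X_i)-m(x)\bigr)\Bigr)^2+\sigma^2\sum_{i=1}^np_i^2\le V.
\end{equation}
If $S=0$, then $\Delta^2=m(x)^2\le V$. As $S$ depends only on $X_1,\dots,X_n$, it follows that $\E[(1-S)^2\Delta^2]\le V\Var S$. In both cases $T=S\Delta$, that is, $\Delta=T+(1-S)\Delta$. Therefore
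\[
\|\Delta\|_{L_2}\le|b|+\|T-b\|_{L_2}+\|(1-S)\Delta\|_{L_2}\le|b|+2\sqrt{V\rho/n},
\]
and we square.
\end{proof}

The second lemma estimates $b$ and $\rho$ for the centered kernel. The bias computation, the overlap identity and the reduction to the largest multinomial probability follow \cite{Klu}. We use Stirling's bounds in the form $\sqrt r\,(r/e)^r\le r!\le e\sqrt r\,(r/e)^r$, valid for all integers $r\ge1$.

\begin{lemma}\label{moments}
For $k\ge1$, the function $w=2^kK_k(x,\cdot)$ satisfies $\E w(X)=1$,
\[
|b|\le Ld\Bigl(1-\frac1{2d}\Bigr)^k\qquad\text{and}\qquad\rho\le(16\sqrt d)^d\,\frac{2^k}{k^{\frac{d-1}2}}.
\]
\end{lemma}

\begin{proof}
By \eqref{cell}, the cell $A=A(x,\Theta)$ has sides $2^{-N_j}$ and volume $2^{-k}$, and each $N_j$ is binomial with parameters $k$ and $1/d$. Fubini's theorem gives $\E w(X)=2^k\,\E\vol(A)=1$ and
\[
|b|=\Bigl|\E\Bigl[2^k\int_A\bigl(m(z)-m(x)\bigr)\,dz\Bigr]\Bigr|\le L\sum_{j=1}^d\E\,2^{-N_j}=Ld\Bigl(1-\frac1{2d}\Bigr)^k.
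\]

Let $(A',N')$ be an independent copy of $(A,N)$. The intervals $I_r(x_j)$ are nested, so $A\cap A'$ has sides $2^{-\max(N_j,N'_j)}$. Since $\sum_j\max(N_j,N_j')=k+\frac12\|N-N'\|_1$,
\begin{equation}\label{overlap}
\rho=4^k\,\E\vol(A\cap A')=2^k\,\E\,2^{-\|N-N'\|_1/2}.
\end{equation}
Let $p^*=\max_\nu\Prob(N=\nu)$. Conditioning on $N'$, we obtain
\[
\rho\le2^kp^*\sum_{v\in\mathbb{Z}^d}2^{-\|v\|_1/2}=2^kp^*(3+2\sqrt2)^d.
\]

To bound $p^*$, put $q=\lceil k/d\rceil$. The sequence $r!/q^r$, $r\ge0$, has successive ratios $(r+1)/q$, so it is smallest at $r=q$. Thus $r!\ge q^r\sqrt q\,e^{-q}$ for all $r\ge0$. We insert this in \eqref{cell} for each $\nu_j!$ and use $k\le dq\le k+d-1$:
\[
p^*\le\frac{e\sqrt k\,(k/e)^k}{(dq)^k\,q^{d/2}\,e^{-dq}}\le\frac{e^d\sqrt k}{(k/d)^{d/2}}=\frac{(e\sqrt d)^d}{k^{\frac{d-1}2}}.
\]
Finally, $(3+2\sqrt2)e<16$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{MAIN}]
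For $w=2^kK_k(x,\cdot)$ we have $\Delta=\mcc(x)-m(x)$, so the two lemmas give \eqref{general}. If $n\ge2$ and $k$ is either rounding of $\log_2n$, then
\[
2^k\le2n,\qquad k\ge\tfrac12\log_2n,\qquad\Bigl(1-\frac1{2d}\Bigr)^{2k}\le4\Bigl(1-\frac1{2d}\Bigr)^{2\log_2n},
\]
and \eqref{new} follows because $16\sqrt2<23$.
\end{proof}

This completes the proof of the main theorem. It remains to prove the two complements.

\begin{proof}[Proof of Corollary \ref{RATE}]
For this depth and $n\ge2$,
\[
\Bigl(1-\frac1{2d}\Bigr)^{2k}\le e^{-k/d}\le n^{-\frac1{1+d\log2}}\qquad\text{and}\qquad\frac{2^k}n\le2n^{-\frac1{1+d\log2}}.
\]
Apply \eqref{general} and Theorem \ref{TH1}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{LOWER}]
Let $W_i=2^kK_k(x,X_i)$. These variables are i.i.d., take values in $[0,2^k]$ and have mean one. We keep only the noise term in \eqref{cond}, and apply Jensen's inequality conditionally on $W_1$, on the event $W_1>0$. With $0/0=0$ this gives
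\[
\E\Delta^2\ge\sigma^2n\,\E\frac{W_1^2}{(W_1+\dots+W_n)^2}\ge\sigma^2n\,\E\frac{W_1^2}{(W_1+n-1)^2}\ge\frac{\sigma^2n\rho}{(2^k+n)^2}.
\]
By \eqref{overlap}, $\rho\ge2^k\,\Prob(N=N')$. Moreover $n2^k/(2^k+n)^2\ge2/9$, because $n/2\le2^k\le2n$. Hence $\E\Delta^2\ge\frac29\sigma^2\,\Prob(N=N')$.

Let $Q$ be the set of values $\nu$ of $N$ with $|\nu_j-k/d|\le2\sqrt k$ for all $j$. The first $d-1$ coordinates determine the last, so $|Q|\le(4\sqrt k+1)^{d-1}\le(5\sqrt k)^{d-1}$. Since $\sum_j\Var N_j\le k$, Chebyshev's inequality gives $\Prob(N\in Q)\ge3/4$. By the Cauchy--Schwarz inequality,
\[
\Prob(N=N')\ge\sum_{\nu\in Q}\Prob(N=\nu)^2\ge\frac{\Prob(N\in Q)^2}{|Q|}\ge\frac9{16\,(5\sqrt k)^{d-1}},
\]
and the proposition follows.
\end{proof}

\end{document}
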